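\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ce}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tn}[1]{{|\!|\!|#1|\!|\!|}}
\newcommand{\off}{\|\Delta_{\Omega^c}\|_1}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\title{The Exact Threshold for Compressive Phase Retrieval\\ Via Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

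\begin{document}
\maketitle

\begin{abstract}
Compressive phase retrieval via lifting (CPRL) is a semidefinite program that estimates a $k$-sparse signal of length $n$ from squared magnitudes of linear measurements. For Gaussian measurement vectors, the number of measurements it needs is known to be of order $k^2$ up to logarithmic factors. We determine this number up to a factor $1+o(1)$, for real and complex signals and for every choice of the regularization parameter. For an optimal choice it is $k^2\log(n/k^2)$, with leading constant one, whenever $k\to\infty$ and $n/k^2\to\infty$. Above the threshold, CPRL recovers all $k$-sparse signals simultaneously and stably, with no assumption on the rank of its solution. Below it, for a fixed signal whose nonzero entries have equal modulus, every solution tends to zero in Frobenius norm. We also find the threshold for individual signals with unequal entries, and show that replacing the lifted measurements by Gaussian matrices predicts it incorrectly.
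\end{abstract}

\section{Introduction}
A linear system $y=Ax$ with $N$ equations and $n>N$ unknowns does not determine $x$. If $x$ is sparse, however, $\ell_1$-minimization can recover it. For Gaussian $A$ the number of equations at which this starts to work is known precisely \cite{DT,ALMT}.

In optics and diffraction imaging, detectors record only the intensities
\begin{equation}\label{eq:pr}
b_i=|a_i^Hx|^2,\qquad i=1,\dots,N,
\end{equation}
where $a_i^H$ is the $i$th row of $A$. Recovering a sparse $x$ from \eqref{eq:pr}, up to a global phase, is called \emph{compressive phase retrieval} (CPR). Ohlsson, Yang, Dong and Sastry \cite{OYDS} proposed a semidefinite program (SDP) for it, named CPRL. They proved that CPRL is exact if its solution has rank one and the lifted measurement operator satisfies a restricted isometry or coherence condition. They located the transition from failure to success by simulation. This leaves the question studied here: \emph{At exactly how many measurements does CPRL start to work, and what does it return before that?}

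Our main contribution is an answer for Gaussian measurement vectors, the model used in those simulations. With the best choice of its parameter, CPRL recovers all $k$-sparse signals from $(1+\varepsilon)k^2\log(n/k^2)$ measurements. No choice achieves this with $(1-\varepsilon)k^2\log(n/k^2)$ measurements. Theorem~\ref{thm:main} gives the threshold for each value of the parameter.

\subsection{Background}
CPRL adds an $\ell_1$ penalty to PhaseLift \cite{CSV,CL}. The closest earlier analysis is by Li and Voroninski \cite{LV}, for real Gaussian measurements. They showed that $Ck\|x\|_1^2\log n$ measurements suffice for a fixed unit vector. They also showed that \emph{flat} signals, whose nonzero entries have equal modulus, need $ck^2/\log^2n$ measurements in the range $N\le n/(40\log n)$. Chen, Chi and Goldsmith \cite{CCG} proved uniform and stable recovery from $O(k^2\log n)$ sub-Gaussian measurements. Oymak et al.\ \cite{OJFEH} obtained lower bounds of order $\min(k^2,n)$, up to logarithms, for a general class of combined penalties. Abbasi, Salehi and Hassibi \cite{ASH} approach thresholds by replacing $a_ia_i^H$ with a Gaussian matrix having the same first two moments. Proposition~\ref{prop:sur} shows that this replacement changes the threshold in our regime.

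Other work changes the method or the measurements. Two-stage decoders need only $O(k\log(n/k))$ specially designed measurements \cite{BR,IVW}. An atomic norm attains nearly this rate for Gaussian measurements, but is not known to be tractable \cite{MRD}. An instance optimal nonconvex algorithm is given in \cite{CM}. Our results concern the unmodified program CPRL.

Several of our tools come from sparse principal component analysis. The factor $\log(n/k^2)$ appears there, with unspecified constants, in the work of Deshpande and Montanari \cite{DM}. Lemma~\ref{lem:soft} follows their strategy of nets and local concentration, but works down to the critical thresholding level. Thresholded matrices serve as SDP certificates in \cite{DKNS}, and feasible points built from sample covariances give lower bounds in \cite{KNV,MW}. Truncated quadratic weights were used for phase retrieval in \cite{CL,LV}. Decoupling combined with matrix moment inequalities was applied to kernel matrices in \cite{KRM}. Jumps from perfect recovery to none are known for Bayes estimators \cite{BMR}.

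\section{The Threshold of CPR via SDP}
Let $\K$ be $\Ce$ or $\R$, and let $A\in\K^{N\times n}$ have independent standard Gaussian entries, so that $\E|A_{ij}|^2=1$. Put $\nu=\operatorname{Var}|A_{ij}|^2$, which is $1$ for $\Ce$ and $2$ for $\R$. For Hermitian $X$ let $B(X)=(a_i^HXa_i)_{i\le N}$. CPRL is the program\footnote{For matrices, $\|\cdot\|_1$ is the entrywise $\ell_1$-norm, $\|\cdot\|_2$ the Frobenius norm, $\|\cdot\|_*$ the nuclear norm and $\|\cdot\|_\op$ the operator norm.}
\begin{equation}\label{eq:cprl}
\min_X\ J(X):=\tau\Tr X+\|X\|_1\qquad\text{subj. to}\quad B(X)=b,\quad X\succeq0 .
\end{equation}
The objective in \cite{OYDS} is $\Tr X+\lambda\|X\|_1$, so $\tau=1/\lambda$. We also allow $\tau=0$. CPRL \emph{recovers} $x$ if $xx^H$ is its unique solution.

The threshold is expressed through the effective sparsity $L(x)=\|x\|_1^2/\|x\|_2^2\le\|x\|_0$ and the function
\begin{equation}\label{eq:V}
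V(L,\tau)=\begin{cases}L^2+\nu\tau^2,&\nu\tau\le L,\\[2pt] \frac{\nu}{\nu+1}(L+\tau)^2,&\nu\tau\ge L.\end{cases}
\end{equation}
This function is continuous, homogeneous of degree two and nondecreasing in each argument. Maximizing a linear function over half of an ellipse shows that
\begin{equation}\label{eq:Vvar}
\sqrt{V(L,\tau)}=\max\big\{L\mu+\tau(\mu-t):\ t\ge0,\ \mu^2+(\mu-t)^2/\nu\le1\big\}.
\end{equation}
We prove that the threshold for recovering all $k$-sparse signals is
\begin{equation}\label{eq:Nstar}
N^*=\Theta\log(n/\Theta),\qquad\Theta=\max\{V(k,\tau),\ \nu\tau^2\}.
\end{equation}
For one signal with $\|x\|_0=O(L(x))$, the same formula holds with $\Theta=V(L(x),\tau)$.

\begin{ex}[Complex Signals]
For $\K=\Ce$, the quantity $\Theta$ in \eqref{eq:Nstar} equals $k^2+\tau^2$ for $\tau\le k$, equals $(k+\tau)^2/2$ for $k\le\tau\le(1+\sqrt2)k$, and equals $\tau^2$ for larger $\tau$. Thus every $\lambda\gg1/k$ is asymptotically optimal, while $\lambda=1/k$ needs twice as many measurements. If the nonzero entries of $x$ are independent complex Gaussians, then $L(x)\sim\pi k/4$. For $\lambda\gg1/k$ the threshold of this signal is $(\pi^2/16)k^2\log(n/k^2)$.
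\end{ex}

\section{Stable Solutions for Noisy Data}
When $b=B(xx^H)+e$ with $\|e\|_2\le\epsilon$, the program of \cite{OYDS} becomes
\begin{equation}\label{eq:noisy}
\min_X\ J(X)\qquad\text{subj. to}\quad\|B(X)-b\|_2\le\epsilon,\quad X\succeq0 .
\end{equation}
Stability does not raise the threshold. Corollary~\ref{cor:noise} bounds the error of \eqref{eq:noisy} in nuclear norm, for sparse and dense signals, at any fixed factor above $N^*$.

\section{Analysis}
The analysis has four parts. The first establishes two properties of Gaussian matrices that replace restricted isometry. The second derives recovery from them. The third constructs a feasible matrix that competes with $xx^H$, and the fourth combines these results.

Put
\[
\ell=\log(n/N),\qquad\kappa=\sqrt{N/\ell},\qquad\tn{\Delta}=\|\Delta\|_*+\|\Delta\|_1/\kappa .
\]
Limits are taken along any sequence with $\ell\to\infty$ and $\kappa\to\infty$. In particular $\kappa\log n=o(N)$. We write ``whp'' for ``with probability tending to one'', and order symbols for random quantities are meant in probability. A constant $M\ge1$ is fixed throughout. Constants $c,C$ may depend on the fixed parameters of a statement.

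The columns of $A$ are $u_1,\dots,u_n$, and $a$ is an independent copy of $a_1$. For a unit vector $x$ with support $S$ we write $L=L(x)$, $\Omega=S\times S$ and $P=I-xx^H$. The vector $s$ has entries $x_j/|x_j|$ on $S$ and zero elsewhere. The matrix $\Delta_{\Omega^c}$ keeps the entries of $\Delta$ outside $\Omega$.

We use three standard facts.
\begin{itemize}
\item[(G1)] A standard Gaussian $g\in\K$ satisfies $\Prob(|g|>t)\le e^{-t^2/\nu}$.
\item[(G2)] Let $Z$ be a function of a standard Gaussian vector that is $\Lambda$-Lipschitz on a set $\cG$. If $\Prob(\cG\cap\{Z\le m\})\ge1/2$, then $\Prob(\cG\cap\{Z>m+\Lambda t\})\le e^{-t^2/2}$. This follows from Gaussian isoperimetry.
\item[(G3)] The event $\cG_0$ that $\|Az\|_2\le C\sqrt N(\|z\|_2+\|z\|_1/\kappa)$ for all $z$ has probability at least $1-e^{-N}$. Indeed, a union bound over $e^{O(N)}$ sets bounds every submatrix with $\lceil\kappa^2\rceil$ columns by $C\sqrt N$. One then splits $z$ into blocks of this size in order of decreasing modulus.
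\end{itemize}

\subsection{Analysis Using Soft Thresholding}
Soft thresholding at level $\theta$ is the map $z\mapsto z(1-\theta/|z|)_+$. It is odd and $1$-Lipschitz, and it moves $z$ by at most $\theta$.

\begin{lem}[Norm of a Thresholded Matrix]\label{lem:soft}
Fix $K,\sigma>0$ and $\theta>\sqrt\nu\,\sigma$. Let $F$ be a deterministic real diagonal matrix with $\|F\|_\op\le K$ and $\|F\|_2^2\le\sigma^2N$. Let $E$ be obtained from $A^HFA/N$ by deleting the diagonal and soft thresholding the other entries at level $\theta/\kappa$. Then $\|E\|_\op\to0$ in probability, uniformly in $F$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:soft}]
Choose $\eta\in(0,1/4)$ with $\theta^2>(1+4\eta)\nu\sigma^2$. Consider the graph of nonzero entries of $E$. Whp $\max_j\|Fu_j\|_2\le(\sigma+o(1))\sqrt N$. Given such a $u_j$, the edges at $j$ are independent. By (G1) each has probability at most $p=e^{-(1+4\eta)\ell}$, and $np=Ne^{-4\eta\ell}$.

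Suppose first that $N<e^{2\eta\ell}$. Then $n\le e^{2\ell}$ and $np\le e^{-2\eta\ell}$, so whp all degrees are below $\lceil2/\eta\rceil$. By Bernstein's inequality all entries are $O(\sqrt{\log n/N})=o(1)$. The claim follows by bounding row sums.

Now suppose that $N\ge e^{2\eta\ell}$, and put $d=\lceil Ne^{-\eta\ell}\rceil\ge\sqrt N$. Let $\cG$ be the part of $\cG_0$ on which all degrees are at most $d$. It holds whp, because $n(enp/d)^d\to0$. On $\cG$, any $2d$ columns form a matrix of norm at most $C\sqrt N$, since $2d\le\kappa^2$ eventually.

Take $A,A'\in\cG$, and write $j\sim l$ for the union of their graphs. For $w,w'$ in the unit ball, two applications of Cauchy--Schwarz give
\begin{align}
|w^H(E-E')w'|&\le\frac1N\sum_{j\sim l}|w_j||w'_l|\Big(|(u_j-u_j')^HFu_l|+|(u_j')^HF(u_l-u_l')|\Big)\nonumber\\
&\le\frac{C}{\sqrt N}\Big(\sum_{j\sim l}|w_j|^2|w_l'|^2\Big)^{1/2}\|A-A'\|_2 .\label{eq:lip}
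\end{align}
The last sum is at most $\min\{1,2d\|w\|_\infty^2,2d\|w'\|_\infty^2\}$. Changing signs of columns shows that entries of $E$ belonging to different unordered pairs are orthogonal in $L^2$. Hence $\E|w^HEw'|^2\le2\sigma^2/N$, and (G2) applies to $|w^HEw'|$ with $m=C/\sqrt N$.

Let $\cT_0$ consist of the $d$-sparse vectors in the unit ball. For $r\ge1$ with $2^rd\le n$, let $\cT_r$ consist of the $2^rd$-sparse vectors with entries bounded by $(2^rd)^{-1/2}$. There are $O(\ell)$ classes. By sorting its entries, any unit vector is a sum of two elements of $\cT_0$ and one element of each other class. On each support, take a $1/2$-net of $\cT_r$ in the norm that $\cT_r$ defines there. This gives a subset $\mathcal N_r\subset\cT_r$ of size $e^{O(2^rd\ell)}$ with $\cT_r\subset2\operatorname{conv}\mathcal N_r$.

For $w\in\mathcal N_r$ and $w'\in\mathcal N_{r'}$ with $r'\le r$, the Lipschitz constant in \eqref{eq:lip} is at most $C(2^rN)^{-1/2}$. By (G2) and a union bound, whp $|w^HEw'|\le C\sqrt{d\ell/N}$ for all these pairs. Therefore $\|E\|_\op\le C\ell^{5/2}e^{-\eta\ell/2}\to0$.
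\end{proof}

To state the two properties, define
\[
\omega_x(\Delta)=\sum_{l\in S}\sum_{j\notin S}|x_l||\Delta_{jl}|,\qquad
\psi(p,q,r)=\frac{(2\operatorname{Re}p\bar q+|r|^2)_+}{1+|p|^2+|q|^2+|r|^2}.
\]
The function $\psi$ is Lipschitz and takes values in $[0,1]$. Below, $C_1$ is an absolute constant supplied by the proof of Theorem~\ref{thm:reg}.

\begin{df}[Regularity]\label{df:reg}
The matrix $A$ is $(\delta,K)$-regular if the following hold.
\begin{itemize}
\item[(R1)] For every unit $x$ with $\|x\|_0\le M\kappa$ and every Hermitian $\Delta$,
\begin{align}
|\Tr\Delta|/\sqrt\nu&\le\off/\kappa+\mathrm{err},\label{eq:r1a}\\
\big((x^H\Delta x)^2+(\Tr\Delta)^2/\nu\big)^{1/2}&\le\big(\off+C_1\omega_x(\Delta)\big)/\kappa+\mathrm{err},\label{eq:r1b}
\end{align}
where $\mathrm{err}=\delta\tn\Delta+K\|B(\Delta)\|_1/N$.
\item[(R2)] For all $x,h,w$ with $\ell_2$-norms at most $1$ and $\ell_1$-norms at most $\delta\kappa$,
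\[
\E\,\psi(a^Hx,a^Hh,a^Hw)\le\frac1N\sum_i\big(a_i^H(xh^H+hx^H+ww^H)a_i\big)_++C_1\sqrt\delta .
\]
\end{itemize}
\end{df}

\begin{thm}[Gaussian Matrices Are Regular]\label{thm:reg}
For each $\delta\in(0,1)$ there is $K_\delta$ such that $A$ is $(\delta,K_\delta)$-regular whp.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
For (R1) it suffices to obtain $C\delta$ in place of $\delta$, with $C$ absolute.

\emph{Weights.} Fix real $\alpha,\beta$ with $\nu\alpha^2+\beta^2=1$. The function $\varphi_0(g)=\alpha+\beta(|g|^2-1)/\nu$ satisfies $\nu\E\varphi_0^2=1$ and $\E\varphi_0(a^Hx)aa^H=\alpha I+\beta xx^H$ for unit $x$. Let $\varphi$ be $\varphi_0$ clipped to $[-K,K]$. It is Lipschitz, and
\[
\E\varphi(a^Hx)aa^H=(\E\varphi)P+(\E\varphi|g|^2)xx^H .
\]
Choose $K=K_\delta$ so that this is within $\delta$ of $\alpha I+\beta xx^H$ in operator norm. Since $|\varphi|\le|\varphi_0|$, there is an absolute $C_0$ such that, for each coordinate vector $e_l$,
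\[
\nu\,\E\varphi(a^Hx)^2|a^He_l|^2=\nu(1-|x_l|^2)\E\varphi^2+\nu|x_l|^2\E\varphi^2|g|^2\le(1+C_0|\beta||x_l|)^2 .
\]

Fix a set $S$ with $|S|\le M\kappa$ and a unit $x$ supported in $S$. Put $F=\diag(\varphi(a_i^Hx))$ and $Y=A^HFA/N-\alpha I-\beta xx^H$. Define
\[
\theta_{jl}=\frac{1+2\delta}{\kappa}\big(1+C_0|\beta|(|x_j|+|x_l|)\big),\qquad
Z=\sup_{\tn\Delta\le1}\Big(|\Tr Y\Delta|-\sum_{(j,l)\notin\Omega}\theta_{jl}|\Delta_{jl}|\Big).
\]
The matrix $F$ depends only on the submatrix $A_S$ of columns in $S$. Outside an event of probability $e^{-cN}$, this submatrix satisfies
\begin{gather*}
\|Y_{SS}\|_\op\le2\delta,\qquad|\Tr F/N-\alpha|\le2\delta,\qquad\nu\|F\|_2^2\le(1+\delta)^2N,\\
\nu\|Fu_l\|_2^2\le(1+\delta)^2(1+C_0|\beta||x_l|)^2N\quad(l\in S),\qquad\Prob(\cG_0\mid A_S)\ge3/4 .
\end{gather*}
The first four bounds follow from Bernstein's inequality, with a net of size $e^{O(\kappa)}$ for the first. The last follows from Markov's inequality, and it implies $\|A_S\|_\op\le C\sqrt N$. Condition on such an $A_S$.

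\emph{The entries outside $\Omega$.} The diagonal entries $Y_{jj}$ with $j\notin S$ are at most $2\delta+o(1)$ in modulus. Soft threshold the other entries outside $\Omega$ at the levels $\theta_{jl}$. By Lemma~\ref{lem:soft}, the resulting $S^c\times S^c$ block has norm $o(1)$.

Let $E$ be the resulting $S^c\times S$ block. By (G1), each of its entries is nonzero with probability at most $p=\exp(-\ell(1+2\delta)^2/(1+\delta)^2)=o(N/n)$. For a unit $w\in\K^S$, the coordinate $(Ew)_j$ is an odd function of $u_j$. Almost everywhere, its derivative has squared norm at most $(C/N)\sum_{l:E_{jl}\ne0}|w_l|^2$. The Gaussian Poincar\'e inequality gives $\E\|Ew\|_2^2\le Cnp/N=o(1)$. Moreover $\|Ew\|_2$ is a $C/\sqrt N$-Lipschitz function of $A_{S^c}$. By (G2) and a net of size $e^{O(\kappa)}$, we get $\|E\|_\op=o(1)$.

Thus, conditionally whp, $Y$ is the sum of a matrix of operator norm at most $3\delta$ and a matrix supported on $\Omega^c$ with entries bounded by $\theta_{jl}$. In that case $Z\le3\delta$.

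\emph{Uniformity in $x$.} On $\cG_0$, applying (G3) to each column gives $\|A\Delta\|_2\le C\sqrt N\tn\Delta$. If $A,A'\in\cG_0$ share the columns in $S$, then
\[
|\Tr(A^HFA-A'^HFA')\Delta|\le K(\|A\Delta\|_2+\|A'\Delta\|_2)\|A-A'\|_2 .
\]
So $Z$ is $C/\sqrt N$-Lipschitz on $\cG_0$ as a function of $A_{S^c}$. By (G2), and after removing the conditioning, $\Prob(\cG_0\cap\{Z>4\delta\})\le2e^{-cN}$, uniformly in $S$ and $x$.

Take a union bound over all $S$ and over an $N^{-3}$-net of the unit sphere of each $\K^S$. There are $e^{O(\kappa\log n)}=e^{o(N)}$ choices. On $\cG_0$ we have $|a_i^H\Delta a_i|\le CN\kappa\tn\Delta$ and $|a_i^H(x-x')|\le C\sqrt N\|x-x'\|_2$ for $x,x'\in\K^S$. Hence $Z$ is $O(N^2)$-Lipschitz in $x$, and whp $Z\le5\delta$ for all $S$ and $x$. Since $|\Tr A^HFA\Delta|\le K\|B(\Delta)\|_1$, this gives
\[
|\alpha\Tr\Delta+\beta x^H\Delta x|\le\frac{\off+2C_0|\beta|\omega_x(\Delta)}{\kappa}+C\delta\tn\Delta+\frac KN\|B(\Delta)\|_1 .
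\]
The choice $\beta=0$ yields \eqref{eq:r1a}. Maximizing over a finite $\delta$-net of the ellipse $\nu\alpha^2+\beta^2=1$ yields \eqref{eq:r1b}.

\emph{Property (R2).} Put $m=\lceil\delta\kappa^2\rceil$. Take a $\sqrt\delta$-net of the unit ball on each support of size $m$. There are at most $e^{(\delta+o(1))N}$ net points in total. By Hoeffding's inequality, whp the empirical mean of $\psi$ is within $\sqrt{2\delta}$ of its expectation for all triples of net points.

Let $\|z\|_2\le1$ and $\|z\|_1\le\delta\kappa$. Keeping the $m$ largest entries of $z$ and rounding gives a net point $z'$ with $\|z-z'\|_2\le2\sqrt\delta$ and $\|z-z'\|_1\le3\delta\kappa$. By (G3), this replacement changes the empirical mean of $\psi$ by $O(\sqrt\delta)$, and the same holds for its expectation. Finally, $\psi$ is at most its numerator.
\end{proof}

\subsection{Analysis Using Regularity}
Call $A$ \emph{$j$-regular} if $\kappa\ge j$ and $A$ is $(1/i,K_{1/i})$-regular for $i=2,\dots,j$. For each fixed $j$ this holds whp. A sequence of matrices is \emph{regular} if, for every $j$, its terms are eventually $j$-regular.

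For a unit vector $x$ and a Hermitian $\Delta$, the bound $\|X_\Omega\|_1\ge s^HXs$ gives
\begin{equation}\label{eq:D}
J(xx^H+\Delta)-J(xx^H)\ge D(\Delta):=\tau\Tr\Delta+s^H\Delta s+\off .
\end{equation}
The next lemma describes the directions that the constraints of CPRL permit. Part (ii) is the reason the threshold depends on $L(x)$ and not on $\|x\|_0$.

\begin{lem}[Feasible Directions]\label{lem:cone}
Along a regular sequence, let $x$ be unit vectors with $\|x\|_0\le M\kappa$. Let $\Delta$ satisfy $P\Delta P\succeq0$, $\tn\Delta=O(1)$ and $\|B(\Delta)\|_1=o(N)$. Suppose that
\[
-x^H\Delta x\to\mu,\qquad\Tr P\Delta P\to t,\qquad\off/\kappa\to m,\qquad L/\kappa\to\bar L .
\]
\begin{itemize}
\item[(i)] We have $m\ge|\mu-t|/\sqrt\nu$. If $L\to\infty$ or $m=0$, then $m\ge\sqrt{\mu^2+(\mu-t)^2/\nu}$.
\item[(ii)] If $\bar L>0$ or $m=0$, then $\|\Delta+\mu xx^H\|_\op\to0$.
\item[(iii)] If $\tau/\kappa\to\bar\tau<\infty$, then $\liminf D(\Delta)/\kappa\ge m-\bar L\mu-\bar\tau(\mu-t)$.
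\end{itemize}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
Put $y=s/\sqrt L$. Then $y^Hx=1$, $\|y\|_\infty=L^{-1/2}$ and $1\le\|y\|_2^2\le M\kappa/L$. Let $Q=I-xy^H$, $W=Q\Delta Q^H$ and $h=\Delta y-\frac12(y^H\Delta y)x$. Since $Q=QP$, we have $W\succeq0$. Expanding the definitions gives $\Delta=W+xh^H+hx^H$, with
\begin{equation}\label{eq:dec}
\|h\|_1=O(\kappa/\sqrt L),\qquad\|W\|_1=O(\kappa),\qquad\|h\|_2+\|W\|_\op=O(\kappa/L).
\end{equation}
For any vector $z$, put $w_z=Wz/\sqrt{z^HWz}$, or $w_z=0$ if $Wz=0$. Then $w_zw_z^H\preceq W$. Testing this inequality on the vector of phases of $w_z$ gives $\|w_z\|_1^2\le\|W\|_1$.

(i) Since $\Tr\Delta\to t-\mu$, the first claim is \eqref{eq:r1a}. The second follows from \eqref{eq:r1b} once we know that $\omega_x(\Delta)=o(\kappa)$. This is clear if $m=0$. In general, taking $z=e_l$ gives $\|We_l\|_1^2\le W_{ll}\|W\|_1$. By \eqref{eq:dec}, every column of $\Delta$ therefore has $\ell_1$-norm $O(\kappa/\sqrt L)$. Hence
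\[
\omega_x(\Delta)^2\le\sum_l\|\Delta e_l\|_1^2\le\|\Delta\|_1\max_l\|\Delta e_l\|_1=O(\kappa^2/\sqrt L).
\]

(ii) We first note a consequence of (R2). Suppose that $G=xf^H+fx^H+ww^H\preceq\Delta$, where $f,w$ have $\ell_2$-norms $O(1)$ and $\ell_1$-norms $o(\kappa)$. Then $\lambda_{\max}(G)\le o(1)$. To see this, rescale $x,f,w$ by a constant so that they lie in the unit ball. Since $(a_i^HGa_i)_+\le|B(\Delta)_i|$, property (R2) gives $\E\psi(a^Hx,a^Hf,a^Hw)\to0$. This expectation and the nonzero eigenvalues of $G$ are unitarily invariant, so we may place the three vectors in $\K^3$. Every limit point of $G$ then satisfies $a^HGa\le0$ almost surely, and so is negative semidefinite.

If $\bar L>0$, take $f=h$ and $w=w_z$, where $z$ is a top unit eigenvector of $\Delta$. The norm conditions hold by \eqref{eq:dec}, and $z^HGz=\lambda_{\max}(\Delta)$.

If $m=0$, then $t=0$ by (i). Take $w=0$ and $f=\Delta x-\frac12(x^H\Delta x)x$. Then $\|f\|_1\le\off+O(\sqrt\kappa)=o(\kappa)$, and $\Delta-G=P\Delta P$ is positive semidefinite with trace $o(1)$.

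In both cases $\eta I-\Delta\succeq0$ for some positive $\eta\to0$. This matrix is bounded, and its compression to $x^\perp$ has norm at most $\eta$. By Cauchy--Schwarz, $\|P\Delta x\|_2=O(\sqrt\eta)$. Together with $0\preceq P\Delta P\preceq\eta I$, this proves (ii).

(iii) If $\bar L>0$, part (ii) and $\|s\|_2^2\le M\kappa$ give $s^H\Delta s=-\mu L+o(\kappa)$. If $\bar L=0$, write $s=\sqrt L\,x+Ps$. Since $P\Delta P\succeq0$, we get $s^H\Delta s\ge-O(\sqrt{L\kappa})=-o(\kappa)$.
\end{proof}

\begin{thm}[Guaranteed Uniform Recovery]\label{thm:rec}
For $\varepsilon\in(0,1)$ there is $C=C(\varepsilon,M)$ such that whp the following holds for all $\tau\ge0$ and all $x\ne0$ with $\|x\|_0\le M\kappa$. Suppose that
\begin{equation}\label{eq:hyp}
V(L(x),\tau)\le(1-\varepsilon)\kappa^2,\qquad\text{and that}\quad L(x)\ge C\ \text{ or }\ \nu\tau^2\le(1-\varepsilon)\kappa^2 .
\end{equation}
Then every $X\succeq0$ satisfies
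\begin{equation}\label{eq:growth}
\tn{X-xx^H}\le C\left(\frac{(J(X)-J(xx^H))_+}{\kappa}+\frac{\|B(X-xx^H)\|_1}{N}\right).
\end{equation}
In particular, CPRL recovers $x$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
We show that, for some $j$, every $j$-regular matrix has the stated property with $C=j$. Otherwise there is a regular sequence with counterexamples $\tau,x,X$ for $C=j\to\infty$. By homogeneity assume $\|x\|_2=1$, and put $\Delta=(X-xx^H)/\tn{X-xx^H}$. Then $P\Delta P\succeq0$ and $\|B(\Delta)\|_1=o(N)$. By \eqref{eq:D}, $D(\Delta)\le o(\kappa)$. By \eqref{eq:hyp}, $\tau=O(\kappa)$.

Pass to a subsequence on which the limits in Lemma~\ref{lem:cone} exist, and on which $L$ is bounded or tends to infinity. Part (iii) gives $m\le\bar L\mu+\bar\tau(\mu-t)$. If $L\to\infty$, then \eqref{eq:Vvar} and part (i) yield
\[
m\le\sqrt{V(\bar L,\bar\tau)}\;m\le\sqrt{1-\varepsilon}\;m .
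\]
If $L$ is bounded, then $\bar L=0$ and $\nu\bar\tau^2\le1-\varepsilon$, so part (i) again yields $m\le\sqrt{1-\varepsilon}\,m$.

Thus $m=0$. Parts (i) and (ii) now give $\mu=t=0$ and $\|\Delta\|_\op\to0$. Hence $\|\Delta\|_*\le\Tr P\Delta P+3\|\Delta\|_\op\to0$ and $\|\Delta\|_1\le\off+M\kappa\|\Delta\|_2=o(\kappa)$. This contradicts $\tn\Delta=1$.
\end{proof}

\begin{cor}[Bound on $\|\tilde X-xx^H\|_*$]\label{cor:noise}
There is $C=C(\varepsilon,M)$ such that whp the following holds for all $x\in\K^n$, all $\tau$ and all $k\le M\kappa$. Let $x_k$ keep the $k$ largest entries of $x$, and suppose that $x_k$ satisfies the hypotheses of Theorem~\ref{thm:rec}. If $\|b-B(xx^H)\|_2\le\epsilon$, then every solution $\tilde X$ of \eqref{eq:noisy} obeys
\[
\|\tilde X-xx^H\|_*\le C\left(\|x\|_2\|x-x_k\|_2+\frac{\|xx^H-x_kx_k^H\|_1}{\kappa}+\frac{\epsilon}{\sqrt N}\right).
\]
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
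Put $y=x-x_k$ and $E=xx^H-x_kx_k^H$. Then $\|E\|_1=2\|x_k\|_1\|y\|_1+\|y\|_1^2$ and $\|E\|_*\le3\|x\|_2\|y\|_2$. Since $xx^H$ is feasible, $J(\tilde X)-J(x_kx_k^H)\le\tau\|y\|_2^2+\|E\|_1$, where $\tau=O(\kappa)$. Also $\|B(\tilde X-xx^H)\|_1\le2\epsilon\sqrt N$. By (G3),
\[
\|B(E)\|_1\le2\|Ax_k\|_2\|Ay\|_2+\|Ay\|_2^2\le CN\big(\|x\|_2\|y\|_2+\|E\|_1/\kappa\big).
\]
Apply \eqref{eq:growth} to $x_k$ and $\tilde X$, and add $\|E\|_*$.
\end{proof}

\subsection{Analysis Using the Mehler Kernel}
We now construct a positive semidefinite matrix that vanishes on the support of $x$ and still reproduces the data exactly. Its $\ell_1$-norm matches the lower bound in Lemma~\ref{lem:cone}(i).

Two published results are used. The first is the matrix Rosenthal inequality \cite[Cor.~7.4]{MJCFT}. Write $[Y]_q=(\E\Tr Y^q)^{1/q}$. For independent positive semidefinite random matrices and even $q\ge4$,
\begin{equation}\label{eq:ros}
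\Big[\sum_jY_j\Big]_q\le2\Big[\sum_j\E Y_j\Big]_q+Cq\Big(\sum_j[Y_j]_q^q\Big)^{1/q}.
\end{equation}
The second is the quotient property of real Gaussian matrices \cite{Woj}, \cite[Ch.~11]{FR}: whp, every $y\in\R^N$ equals $Az$ for some $z$ with $\|z\|_1\le C\|y\|_2/\sqrt\ell$. Both constants are absolute.

\begin{lem}[Moments of a Kernel Matrix]\label{lem:ker}
Let $u,v,u_1,\dots,u_n$ be independent and identically distributed, and let $0<\delta\le1$. Let $R$ be a real symmetric kernel with $|R|\le\delta n$ and $\sup_u\E_vR(u,v)^2\le\delta n$, and let $T$ be its integral operator on $L^2$. Put $\Phi_{jl}=R(u_j,u_l)/n$ for $j\ne l$, and $\Phi_{jj}=0$. Then, for even $q\ge4$ and an absolute $C$,
\[
\E\Tr\Phi^{2q}\le n\big(C\|T\|_\op+Cq\sqrt\delta\big)^{2q}.
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:ker}]
The matrix $\Phi$ is four times the average of its blocks $\Psi=\Phi_{I\times I^c}$, padded with zeros, over all subsets $I$. It therefore suffices to bound $[\Psi^T\Psi]_q$ for a fixed $I$.

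Given $(u_l)_{l\notin I}$, the rows $\xi_j$ of $\Psi$ are independent. They satisfy $\sum_j\E\xi_j\xi_j^T\preceq\Gamma$, where $\Gamma$ is the Gram matrix of the functions $f_l=R(\cdot,u_l)/\sqrt n$. Given $u_j$ instead, $\|\xi_j\|_2^2/\delta$ is a sum of independent variables in $[0,1]$ with total mean at most one. Its $L^q$-norm is thus at most $Cq$. Applying \eqref{eq:ros} conditionally, and then Minkowski's inequality, gives
\[
[\Psi^T\Psi]_q\le2[\Gamma]_q+Cq^2\delta n^{1/q}.
\]
The nonzero eigenvalues of $\Gamma$ are those of $\sum_lf_l\otimes f_l$. These summands are independent and have trace at most $\delta$, and their means sum to at most $T^2$. Apply \eqref{eq:ros} to finite-dimensional compressions and pass to the limit. This gives $[\Gamma]_q\le2(\Tr T^{2q})^{1/q}+Cq\delta n^{1/q}$. Finally, $\Tr T^{2q}\le\|T\|_\op^{2q-2}\delta n\le n\max(\|T\|_\op^2,\delta)^q$.
\end{proof}

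\begin{thm}[A Competing Feasible Matrix]\label{thm:comp}
Fix $t,\varepsilon>0$. Let $x$ be a deterministic unit vector with $\|x\|_0\le M\kappa$. Whp there is $W\succeq0$ with
\[
B(W)=B(xx^H),\qquad\Tr W\le t+\varepsilon,\qquad\|W\|_1\le\Big(\sqrt{1+(1-t)^2/\nu}+\varepsilon\Big)\kappa .
\]
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
\emph{Step 1: reduction.} We take $W$ real and supported on $S^c\times S^c$. The remaining columns of $A$ are independent of $b$. In the complex case, replace $a_i$ by the two real vectors $\sqrt2\operatorname{Re}a_i$ and $\sqrt2\operatorname{Im}a_i$, and prescribe the value $b_i$ for both. This implies $a_i^HWa_i=b_i$. These changes multiply $\kappa$ by $\sqrt{2/\nu}+o(1)$.

By the law of large numbers, it now suffices to treat the following problem, with $\gamma^2=\nu+(1-t)^2$. The matrix $A$ is real, and $r\in\R_+^N$ is deterministic with
\[
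\sum_i(r_i-t)^2=(\gamma^2+o(1))N,\qquad\sum_ie^{r_i/4}=O(N).
\]
For each fixed $\eta\in(0,1/4)$ we need $W\succeq0$ with $B(W)=r$, $\Tr W\le t+o(1)$ and $\|W\|_1\le(\gamma+o(1))\kappa/\sqrt{2(1-2\eta)}$.

Put $r_0=\min(\sqrt\kappa,\ell)$ and $\tilde r_i=\min(r_i,r_0)$. Then
\begin{equation}\label{eq:excess}
\|r-\tilde r\|_1+\|r-\tilde r\|_2^2=O(Ne^{-r_0/4}).
\end{equation}
Define
\[
\Lambda=\diag(\tilde r_i-t),\qquad\sigma=\frac{\|\Lambda\|_2}{\sqrt{2(1-2\eta)\ell}}=\frac{(\gamma+o(1))\kappa}{\sqrt{2(1-2\eta)}},\qquad\rho=\Lambda/\sigma .
\]
The diagonal entries of $\rho$ satisfy $\frac12\sum\rho_i^2=(1-2\eta)\ell$ and $\|\rho\|_\op=O(r_0/\kappa)=o(1)$.

\emph{Step 2: the kernel.} Let $\Prob_\rho$ be the law of $(u,v)$ when $v=\rho u+(I-\rho^2)^{1/2}w$, with $u,w$ independent standard Gaussian vectors in $\R^N$. Expectations without the subscript $\rho$ refer to independent standard $u,v$. The density $\cM(u,v)$ of $\Prob_\rho$ with respect to the independent law is the Mehler kernel. It is symmetric, $\cM(-u,-v)=\cM(u,v)$ and $\E_v\cM=1$. Its integral operator multiplies the Hermite polynomial of multi-index $(\alpha_i)$ by $\prod\rho_i^{\alpha_i}$.

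Under $\Prob_\rho$, the variables $\xi_i^\pm=(u_i\pm v_i)/\sqrt{2(1\pm\rho_i)}$, formed from the coordinates of $u$ and $v$, are independent standard Gaussians. In these variables
\[
\log\cM=\tfrac12\sum_i\Big(\rho_i\big((\xi_i^+)^2-(\xi_i^-)^2\big)-\log(1-\rho_i^2)\Big).
\]
Hence $\E_\rho\cM^\theta=\exp\big((\theta+\theta^2+o(1))(1-2\eta)\ell\big)$ for fixed $\theta>0$. Put $h=e^{(1-\eta)\ell}$. Markov's inequality with $\theta=\eta/2$ gives $\Prob_\rho(\cM>h)\le e^{-(\eta^2/4-o(1))\ell}$. Let $c=\eta^2/10$ and
\[
\cU=\{u:\ \|u\|_2^2\le2N,\ \Prob_\rho(\cM>h\mid u)\le e^{-c\ell}\}.
\]
This set is symmetric about the origin, and eventually $\Prob(u\notin\cU)\le e^{-c\ell}$. With $\chi$ its indicator, define the symmetric kernels
\begin{align*}
\cK(u,v)&=\tfrac12\big(\min(\cM(u,v),h)-\min(\cM(u,-v),h)\big),\\
R(u,v)&=\chi(u)\chi(v)\big(\sigma\cK(u,v)-u^T\Lambda v\big).
\end{align*}
We have $|\cK|\le h$, $\E_v|\cK|\le1$ and $\E_v\cK^2\le h$. On $\cU$ we have $\|\Lambda u\|_2=O(\ell\sqrt N)$. So $R$ eventually meets the hypotheses of Lemma~\ref{lem:ker} with $\delta=e^{-\eta\ell}$. Let $T$ and $\Phi$ be as in that lemma, with $u_1,\dots,u_n$ the columns of $A$.

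\emph{Step 3: the spectrum of $\Phi$.} We claim that $\|T\|_\op\to0$. If $\cM$ were not truncated at $h$, the kernel $\sigma\cK-u^T\Lambda v$ would act only on odd Hermite degrees of at least three. Its norm would be at most $\sigma\|\rho\|_\op^3=O(\kappa^{-1/2})$.

To bound the effect of truncation, it suffices to consider an odd $g\in L^2$ supported in $\cU$ and the function $f(u)=\E_v(\cM(u,v)-h)_+g(v)$. This function is odd and locally Lipschitz. Since $\nabla_u\log\cM=\rho(I-\rho^2)^{-1/2}w$, almost everywhere
\[
\nabla f(u)=\rho(I-\rho^2)^{-1/2}\,\E_\rho\big[w\,1_{\cM>h}\,g(v)\mid u\big].
\]
Apply the Poincar\'e inequality, then Bessel's inequality for the coordinates of $w$, and then condition on $v\in\cU$. This gives
\[
\E f^2\le2\|\rho\|_\op^2\,\E_\rho\big[1_{\cM>h}\,g(v)^2\big]\le2\|\rho\|_\op^2e^{-c\ell}\,\E g^2 .
\]
Truncation therefore adds $O(\sigma\|\rho\|_\op e^{-c\ell/2})=O(\ell e^{-c\ell/2})$ to the norm, which proves the claim.

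Let $\Phi_-$ be the part of the spectral decomposition of $\Phi$ with eigenvalues below $-t$. Lemma~\ref{lem:ker} with $q=2\lceil\ell\rceil$ gives, eventually,
\begin{equation}\label{eq:neg}
\E\|\Phi_-\|_2^2\le t^{2-2q}\,\E\Tr\Phi^{2q}\le ne^{-2\ell}=o(\kappa^2).
\end{equation}

\emph{Step 4: $\Phi$ nearly annihilates the rows of $A$.} Conditioning on one column and separating mean from variance gives
\[
\frac1n\E\|A\Phi\|_2^2\le\E_u\|\E_v\,vR(u,v)\|_2^2+\frac1n\E\|v\|_2^2R(u,v)^2 .
\]
The second term is at most $2N\delta$. For the first, put $\vartheta=1-\chi(v)\min(1,h/\cM)\in[0,1]$, so that $\E_\rho\vartheta^2\le2e^{-c\ell}$. Since $\chi$ is even and $\sigma\E_\rho[v\mid u]=\Lambda u$, for $u\in\cU$ we have
\[
\E_v\,vR(u,v)=-\sigma\,\E_\rho[v\vartheta\mid u]+\E_v\big[v(1-\chi(v))\,u^T\Lambda v\big].
\]
By the inequalities of Bessel and Cauchy--Schwarz, these two terms have norms at most $(\|\Lambda u\|_2+\sigma)\E_\rho[\vartheta^2\mid u]^{1/2}$ and $Ce^{-c\ell/4}\|\Lambda u\|_2$. Consequently
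\begin{equation}\label{eq:APhi}
\frac1n\E\|A\Phi\|_2^2=O\big(N\ell^2e^{-c\ell/2}+N\delta\big)=o(\kappa^2).
\end{equation}

\emph{Step 5: the $\ell_1$-norm.} Put $\Xi=\Phi+A^T\Lambda A/n$. If $j\ne l$ and $u_j,u_l\in\cU$, then $\Xi_{jl}=\sigma\cK(u_j,u_l)/n$. Given $u_j$, the sum $n^{-1}\sum_{l\ne j}|\cK(u_j,u_l)|$ has mean at most one and variance at most $h/n=o(1)$. Its expected excess over one is thus $o(1)$. So these entries contribute at most $(1+o(1))n\sigma$ to $\|\Xi\|_1$.

All other entries equal $u_j^T\Lambda u_l/n$. In expectation, those off the diagonal contribute $O(ne^{-c\ell/2}\sqrt N)$, and those on it contribute $O(N)$. Hence
\begin{equation}\label{eq:Xi}
\|\Xi\|_1\le n(\sigma+o(\kappa)),\qquad\Tr\Xi=o(n).
\end{equation}

\emph{Step 6: an exact fit of $\tilde r$.} Let $A^+=A^T(AA^T)^{-1}$, $\Pi=A^+A$ and $\Pi^\perp=I-\Pi$. Define
\[
W_0=A^+\diag(\tilde r)(A^+)^T+\frac1n\Pi^\perp(tI+\Phi-\Phi_-)\Pi^\perp .
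\]
Then $W_0\succeq0$ and $B(W_0)=\tilde r$. With $G=AA^T/n$, we have
\[
nW_0-tI-\Xi=\frac1nA^T\big(G^{-1}\diag(\tilde r)G^{-1}-tG^{-1}-\Lambda\big)A+(\Pi^\perp\Phi\Pi^\perp-\Phi)-\Pi^\perp\Phi_-\Pi^\perp .
\]
Since $\|G-I\|_\op=O(e^{-\ell/2})$, the first term has Frobenius norm $O(e^{-\ell/2}\sqrt N)=o(\kappa)$. The second has Frobenius norm at most $2\|\Pi\Phi\|_2=O(\|A\Phi\|_2/\sqrt n)$, which is $o(\kappa)$ by \eqref{eq:APhi}. The third is $o(\kappa)$ by \eqref{eq:neg}. Using $\|X\|_1\le n\|X\|_2$, $|\Tr X|\le\sqrt n\|X\|_2$ and \eqref{eq:Xi}, we obtain $\|W_0\|_1\le\sigma+o(\kappa)$ and $\Tr W_0=t+o(1)$.

\emph{Step 7: the excess $r-\tilde r$.} If $r_0=\ell$, put $W_1=A^+\diag(r-\tilde r)(A^+)^T$. By \eqref{eq:excess}, $\|W_1\|_1=O(\|r-\tilde r\|_2)=o(\kappa)$ and $\Tr W_1=o(1)$. If $r_0=\sqrt\kappa$, use the quotient property to solve $(Az)_i=\sqrt{r_i-\tilde r_i}$, and put $W_1=zz^T$. Then
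\[
\Tr W_1\le\|W_1\|_1\le C\|r-\tilde r\|_1/\ell=O(\kappa^2e^{-\sqrt\kappa/4})=o(1).
\]
In both cases $W=W_0+W_1$ has the required properties.
\end{proof}

\subsection{The Threshold}
\begin{thm}[Collapse Below the Threshold]\label{thm:fail}
Fix $\varepsilon>0$. Let $x$ be deterministic unit vectors with $\|x\|_0\le M\kappa$ and $L(x)\to\infty$. Whp, for every $\tau\ge0$ with $V(L(x),\tau)\ge(1+\varepsilon)\kappa^2$, every solution $\tilde X$ of \eqref{eq:cprl} satisfies $\|\tilde X\|_2\le\varepsilon$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Let $j\to\infty$ slowly. Then whp $A$ is $j$-regular, and the conclusion of Theorem~\ref{thm:comp} holds with accuracy $1/j$ for the first $j$ positive rationals $t$ in some enumeration. Suppose that, along a subsequence, such matrices admit a $\tau$ as in the statement and a solution with $\|\tilde X\|_2>\varepsilon$. We pass to further subsequences freely.

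If $\tau/\kappa\to\infty$, comparison with $W$ gives $\Tr\tilde X\le t+o(1)$ for every rational $t>0$, a contradiction. So assume that $\tau/\kappa\to\bar\tau<\infty$, and put $\Delta=\tilde X-xx^H$. Then $\|\Delta\|_1\le\tau+2L=O(\kappa)$ and $\|\Delta\|_*\le\Tr\Delta+2$. Together with \eqref{eq:r1a}, these bounds give $\tn\Delta=O(1)$. We may therefore apply Lemma~\ref{lem:cone}. Its limit $\mu$ is at most one, since $\tilde X\succeq0$.

For $z\ge0$ let
\[
f(z)=\sqrt{1+(1-z)^2/\nu}-\bar L-\bar\tau(1-z),\qquad f_*=\min_{z\ge0}f(z).
\]
Since $V(\bar L,\bar\tau)>1$, a maximizer in \eqref{eq:Vvar} has positive first coordinate, and rescaling it shows that $f_*<0$. Theorem~\ref{thm:comp}, inequality \eqref{eq:D} and Lemma~\ref{lem:cone} give
\[
f_*\ge\limsup\frac{J(\tilde X)-J(xx^H)}{\kappa}\ge\sqrt{\mu^2+(\mu-t)^2/\nu}-\bar L\mu-\bar\tau(\mu-t).
\]
The right side is nonnegative if $\mu\le0$. Hence $\mu>0$, and the right side equals $\mu f(t/\mu)\ge\mu f_*$. This forces $\mu=1$ and $f(t)=f_*$.

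If $\bar L>0$, Lemma~\ref{lem:cone}(ii) gives $\|\tilde X\|_\op\to0$. The trace is bounded, so $\|\tilde X\|_2\to0$. If $\bar L=0$, then $\bar\tau>1$ by \eqref{eq:V}, so $f$ is strictly increasing and $t=0$. Then $\Tr\tilde X\to1-\mu+t=0$. Both cases contradict $\|\tilde X\|_2>\varepsilon$.
\end{proof}

For large $\tau$, a signal with one nonzero entry is harder to recover than a flat one. This accounts for the term $\nu\tau^2$ in \eqref{eq:Nstar}.

\begin{lem}[Failure for a Single Spike]\label{lem:spike}
Fix $\varepsilon>0$. If $\nu\tau^2\ge(1+\varepsilon)\kappa^2$, then whp $e_1e_1^H$ does not solve \eqref{eq:cprl} for $x=e_1$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:spike}]
Condition on $u_1$, and put $g_l=u_1^Hu_l/\|u_1\|_2$ for $l\ge2$. Let $I$ index the $d=\lceil N\ell^2\rceil$ largest values of $|g_l|$. Since $\log(n/d)\sim\ell$, whp they all exceed $(1-o(1))\sqrt{\nu\ell}$. Define $h'_l=\|u_1\|_2/(dg_l)$ on $I$, and $h'_l=0$ elsewhere. Then $\|h'\|_1\le(1+o(1))\kappa/\sqrt\nu$ and $\|h'\|_2=O(\kappa/\sqrt d)$.

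The vector $Ah'-u_1$ involves only the components of the columns orthogonal to $u_1$, which are independent of $h'$. Its norm is therefore $O(\sqrt N\|h'\|_2)=o(\kappa)$. Correcting it with the pseudoinverse of the last $n-1$ columns costs $o(\kappa)$ in $\ell_1$-norm. We obtain $h$ with $h_1=0$, $Ah=u_1$ and $\|h\|_1<\tau$. The vectors $z=(1-\eta)e_1+\eta h$ satisfy $Az=Ae_1$, and the right derivative of $J(zz^H)$ at $\eta=0$ is $2(\|h\|_1-1-\tau)<0$.
\end{proof}

We can now state the main result, in which $k,\tau,N$ and $x$ may depend on $n$.

\begin{thm}[Exact Threshold of CPRL]\label{thm:main}
Fix $\varepsilon\in(0,1)$, and write $N^*=\Theta\log(n/\Theta)$.
\begin{itemize}
\item[(a)] Let $k\to\infty$ and $\Theta=\max\{V(k,\tau),\nu\tau^2\}=o(n)$. If $N\ge(1+\varepsilon)N^*$, then whp CPRL recovers every $k$-sparse vector in $\K^n$. If $N\le(1-\varepsilon)N^*$, then whp it fails on some $k$-sparse vector.
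\item[(b)] Let $x$ be deterministic unit vectors with $L(x)\to\infty$ and $\|x\|_0=O(L(x))$, and let $\Theta=V(L(x),\tau)=o(n)$. If $N\ge(1+\varepsilon)N^*$, then whp CPRL recovers $x$. If $N\le(1-\varepsilon)N^*$, then whp $xx^H$ is not a solution. For $N=\lfloor(1-\varepsilon)N^*\rfloor$, the largest Frobenius norm of a solution tends to zero in probability.
\end{itemize}
In particular, for $\tau=o(k)$ the threshold in (a) is $(1+o(1))k^2\log(n/k^2)$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Adding measurements shrinks the feasible set and keeps $xx^H$ feasible. So we may assume that $N=(1\pm\varepsilon)N^*+O(1)$. Then $\ell\sim\log(n/\Theta)\to\infty$ and $\kappa^2\sim(1\pm\varepsilon)\Theta\to\infty$. Since $V(L,\tau)\ge L^2$, all signals in question satisfy $\|x\|_0\le M\kappa$ for a fixed $M$.

Recovery follows from Theorem~\ref{thm:rec} and the monotonicity of $V$. The zero signal is always recovered. The remaining claims in (b) follow from Theorem~\ref{thm:fail}. For failure in (a), apply Theorem~\ref{thm:fail} to a flat $k$-sparse vector when $\Theta=V(k,\tau)$, and apply Lemma~\ref{lem:spike} otherwise.
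\end{proof}

Finally, we show that the rank-one structure of the measurements affects the threshold. In the real case, the Gaussian matrix with the same mean and covariance as $a_ia_i^T$ is $I+G_i$. Here $G_i$ is symmetric and centered, with independent entries on and above the diagonal, of variance two and one respectively.

\begin{prop}[The Gaussian Surrogate Has a Different Threshold]\label{prop:sur}
Let $\K=\R$, $\tau=0$ and $n=N^2$, and let $M$ be a sufficiently large constant. Let $x$ be a unit vector with $\|x\|_0=k=\lfloor M\kappa\rfloor$ and $L(x)=\kappa/2$. Whp CPRL recovers $x$. If the matrices $a_ia_i^T$ are replaced by independent matrices $I+G_i$, then whp $xx^T$ is not a solution.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:sur}]
The first claim follows from Theorem~\ref{thm:rec}. For the second, consider the closed convex cone
\[
\mathcal C=\{\Delta:\ \Tr\Delta=0,\ D(\Delta)\le-\|\Delta\|_2,\ P\Delta P\succeq\|\Delta\|_2P/(4n)\}.
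\]
A nonzero $\Delta\in\mathcal C$ orthogonal to all $G_i$ is a feasible direction of strict descent. Let $G$ be standard Gaussian in the space of symmetric matrices. By \cite[Thm.~7.1]{ALMT}, such a direction exists whp if
\[
\E\Big(\sup_{\Delta\in\mathcal C,\ \|\Delta\|_2\le1}\Tr G\Delta\Big)^2\ge2N .
\]

For distinct $j,l\notin S$, let $E_{jl}$ be the sign of $G_{jl}$ if $|G_{jl}|$ exceeds its upper $n^{-1/4}$-quantile. Set all other entries of $E$ to zero. Whp $\|E\|_1\sim n^{7/4}$, and $\|E\|_\op=O(n^{3/8}\log n)$ by the matrix Bernstein inequality. Put $\beta=\sqrt{L(k-L)}=O(n^{1/4})$, $z=Ps/\|Ps\|_2$ and
\[
\Delta=-xx^T-xz^T-zx^T+\frac{P+\beta n^{-3/4}E}{n-1}.
\]
Whp $\|\Delta\|_2\le2$, $P\Delta P\succeq P/(2n)$ and $D(\Delta)=-L-(1+o(1))\beta$, so $\Delta\in\mathcal C$. Moreover $\Tr G\Delta\ge c\beta\sqrt{\log n}$ whp, with $c$ absolute. Since $\beta^2\log n\sim(M-\frac12)N$, the criterion holds for large $M$.
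\end{proof}

\section{Conclusion and Discussion}
For Gaussian measurement vectors, CPRL has an explicit threshold for every value of its parameter, and the smallest uniform threshold is $k^2\log(n/k^2)$. Above the threshold, the rank-one hypothesis of \cite{OYDS} holds automatically and recovery is stable. For flat signals, the transition occurs where a diffuse feasible matrix becomes cheaper than $xx^H$. To leading order, the trace penalty never lowers the threshold.

The results are asymptotic, and the proofs give no explicit value for the stability constant. They do not cover bounded $k$, the range where $k^2$ is comparable to $n$, or Fourier measurements. The lower bounds apply to CPRL and make no claim about other algorithms.

\end{document}
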